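\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ATC}{\mathrm{ATC}}

\title{The price of discrete trading in multi-asset tracking with proportional transaction costs}
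\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the exact leading-order cost of replacing a continuous trading policy by discrete trades. The model is long-run tracking of a Brownian target under a quadratic penalty, with a proportional spread on each of any number of correlated assets. With at most $N$ trades per unit time on average, placed at times of the trader's choice, the least additional loss is $\Xi^3/(24N^2)+o(N^{-2})$. Here $\Xi$ is an integral over the boundary of the no-trade region, and the bound is approached by trade sizes that follow a cube-root rule. If trades are instead confined to exogenous renewal dates, for example equally spaced or Poisson dates, the additional loss is, to first order in the mean waiting time, one half of its frictionless value, whatever the spreads and correlations. No regularity of the no-trade region is assumed. The main step is to prove that its corners contribute to neither constant.
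\end{abstract}

\section{Introduction}

\begin{quote}
{\it Natura non facit saltum.}
\begin{flushright}Motto of Alfred Marshall's \emph{Principles of Economics}\end{flushright}
\end{quote}

When costs are proportional to volume, an optimal portfolio moves freely inside a no-trade region and is reflected at its boundary. Reflection takes infinitely many infinitesimal orders, so every implementation is an approximation. For one risky asset, \citet{May} replaces reflection by orders of fixed size, and shows that small orders reproduce the transaction costs of the reflected policy at leading order while raising the trading frequency. This invites a sharper question: how much \emph{must} be lost by someone who can only trade so often, and how should the trades be used? For one asset this is a problem about ordinary differential equations or random walks on a line. For several correlated assets even the continuous policy is not known explicitly, and its no-trade region has corners \citep{CD}.

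We answer the question at leading order, for any number of assets, in the basic model of the theory. A Brownian target with covariance $\Sigma$ is tracked in the long run, a deviation $x$ is penalized at rate $\frac12x^\top Qx$, and each asset has its own spread. The matrices $\Sigma$ and $Q$ are positive definite and otherwise arbitrary. This is the problem to which portfolio choice and hedging reduce for small spreads (cf.~\citealp{PST,CRT}). We study it in its own right, with spreads of any size. Let $\lambda$ be its optimal cost under continuous trading.

First, suppose that the trader chooses when to trade, but may do so only $N$ times per unit time on average. Theorem \ref{thm:small} shows that the optimal cost is
\begin{equation}\label{eq:A}
\lambda+\frac{\Xi^3}{24N^2}+o(N^{-2}),\qquad \Xi=\int_\Gamma J^{1/3}\,d\nu .
\end{equation}
Here $\Gamma$ is a smooth part of the boundary of the no-trade region, $\nu$ is the turnover of the continuous policy on $\Gamma$, and $J$ is the jump of the third derivative of the value function in the trading direction. The bound is approached by orders of size about $\Xi J^{-1/3}/N$.

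Second, suppose that trading is possible only at exogenous dates, with independent waiting times distributed as $h\theta$, where $\E\theta=1$. Without spreads, this restriction costs $\frac h4\E[\theta^2]\tr(Q\Sigma)$. Theorem \ref{thm:sched} shows, under moment conditions on $\theta$, that with spreads the optimal cost is
\begin{equation}\label{eq:B}
\lambda+\frac h8\,\E[\theta^2]\tr(Q\Sigma)+o(h).
\end{equation}
The correction is explicit, although $\lambda$ and the no-trade region are not.

For one asset both expansions are within reach of known methods, and the contribution lies in the multi-asset case. A bound on the frequency is dual to a fixed cost, a problem treated for one asset by \citet{AF}. For several assets, \citet{ARS} characterize the value function with fixed and proportional costs and study it numerically. Poisson dates are treated for one asset by \citet{Wang} and \citet{GC}, and equally spaced dates lead to overshoot calculations of the kind in \citet{Sieg}. \citet{ELM} allow many assets, but rebalance fully to the target at each date. We know of no earlier sharp constant for either restriction in a general coupled problem.

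Both losses arise in a thin layer around the no-trade region. Where one asset is traded, the boundary is governed by an obstacle problem. \citet{CQ} use this to prove Lipschitz regularity there, and also obtain H\"older continuity of the Hessian at corners. Those estimates do not tell how much of the loss the corners carry. Proposition \ref{prop:corners} shows that they carry none. It is a counterpart, for a region of unknown geometry, of the boundary property that \citet{RW} proved for reflected Brownian motion in an orthant.

\subsection*{Program of Paper}
Section \ref{sec:model} sets up the model. Section \ref{sec:results} contains the results and their proofs, and Section \ref{sec:disc} discusses them.

\section{Materials and Methods}\label{sec:model}

Let $W$ be a Brownian motion in $\R^d$ with positive definite covariance $\Sigma$ and generator $\cL=\frac12\tr(\Sigma D^2)$. Write $M[z]=z^\top Mz$. For a positive definite matrix $Q$ and half-spreads $\varepsilon_i>0$, put
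\[
f(x)=\tfrac12Q[x],\qquad \|z\|=\sum_i\varepsilon_i|z_i|,\qquad K=\prod_i[-\varepsilon_i,\varepsilon_i].
\]
If $\xi$ denotes cumulative net sales, the deviation from the target is $X_t=X_{0-}+W_t-\xi_t$, where $X_{0-}$ is bounded. For instance, the delta of a quadratic claim in a Bachelier market is such a target, and $f$ then measures the variance of the hedging error. The long-run cost is
\[
\cC(\xi)=\limsup_{T\to\infty}\frac1T\E\Big[\int_0^Tf(X_t)\,dt+\int_{[0,T]}\|d\xi_t\|\Big].
\]
Exogenous dates are $T_0=0$ and $T_k=h(\theta_1+\dots+\theta_k)$. The $\theta_k$ are independent of $W$, and are independent copies of a variable $\theta>0$ with
\begin{equation}\label{eq:theta}
\E\theta=1,\qquad \E\theta^{-1/2}<\infty,\qquad \E\theta^n<\infty\quad(n\ge1).
\end{equation}
This covers equally spaced and Poisson dates. Put $m=\E\theta^2$ and $\beta=\frac m4\tr(Q\Sigma)$.

\begin{definition}
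A \emph{strategy} is a right-continuous process $\xi$ of finite variation with $\xi_{0-}=0$ and finite expected cost over finite horizons, adapted to a filtration in which $W$ is a Brownian motion.
\begin{enumerate}[i)]
\item $\lambda$ is the infimum of $\cC$ over all strategies.
\item $\lambda_{\rm tr}(N)$ is the infimum over piecewise constant strategies with trading frequency
\[
\TF(\xi)=\limsup_{T\to\infty}T^{-1}\E\,\#\{t\le T:\xi_t\ne\xi_{t-}\}\le N.
\]
\item $\lambda_{\rm sc}(h)$ is the infimum over strategies that trade only at the dates $T_k$, without knowledge of later waiting times. Here the long-run cost is the upper limit of the expected cost on $[0,T_n)$, divided by $nh$.
\end{enumerate}
\end{definition}

These values do not depend on $X_{0-}$. A period that starts at $y$ has expected running cost $h(f(y)+\beta h)$, so without spreads $\lambda=0$ and $\lambda_{\rm sc}(h)=\beta h$. Below, $c,C$ are positive constants that may change from line to line, and $C^{1,1}$ means that the gradient is globally Lipschitz.

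\begin{lemma}\label{lem:ver}
Let $\phi\in C^{1,1}$ be convex, with $D\phi\in K$ and $\cL\phi+f\ge l$ a.e. For every strategy,
\[
\cV_t=\phi(X_t)+\int_0^t(f(X_u)-l)\,du+\int_{[0,t]}\|d\xi_u\|
\]
is a submartingale, and $\cC(\xi)\ge l$. Put $\Theta(x,x')=\phi(x)+\phi(x')-2\phi(\frac{x+x'}2)$. For two strategies in a common filtration and $r<t$,
\begin{equation}\label{eq:convex}
\E\Theta(X_t,X'_t)+\frac14\E\int_r^tQ[X_u-X_u']\,du\le\E\Theta(X_r,X'_r)+\E[\cV_t-\cV_r]+\E[\cV'_t-\cV'_r].
\end{equation}
\end{lemma}
\begin{proof}
Mollify $\phi$ and apply It\^o's formula. If $\cC(\xi)<\infty$, then $\E|X_T|$ is bounded along some sequence $T\to\infty$, whence $\cC(\xi)\ge l$. The submartingale property for the average of the two strategies gives \eqref{eq:convex}.
\end{proof}

\section{Results}\label{sec:results}

Section \ref{sec:bellman} solves the problem with exogenous dates. Section \ref{sec:cont} obtains the continuous policy as its limit and studies the boundary of the no-trade region. Sections \ref{sec:small} and \ref{sec:sched} prove \eqref{eq:A} and \eqref{eq:B}.

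\subsection{The Bellman Equation}\label{sec:bellman}

Let $h\le1$, $Z=W_{h\theta}$ and $PF(x)=\E F(x+Z)$. Write $z^{\langle r\rangle}$ for the vector with entries $|z_i|^r\operatorname{sgn}z_i$. By compactness of the unit sphere, there are $\kappa\in(0,1)$ and $q_0>2$ such that $Q$ belongs to the closed convex cone $\cM$ of positive semidefinite matrices $M$ with
\begin{equation}\label{eq:cone}
Mz\cdot z^{\langle q-1\rangle}\ge\kappa\sum_iM_{ii}|z_i|^q\qquad(z\in\R^d,\ 2\le q\le q_0).
\end{equation}
The use of exponents slightly above two is modelled on \citet{Mey}.

\begin{lemma}\label{lem:bellman}
There are a number $\Lambda=\Lambda(h)$ and convex functions $v=v_h\in C^{1,1}$ and $u=u_h\in C^2$, with $v(0)=0$ and $Dv\in K$, such that
\begin{equation}\label{eq:bellman}
u=Pv+h(f-\Lambda),\qquad v(x)=\min_y\{u(y)+\|x-y\|\}.
\end{equation}
The minimizer $\Phi(x)$ is unique and Lipschitz in $x$. Moreover:
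\begin{enumerate}[i)]
\item $Dv$ equals $Du(\Phi(x))$ on the segment from $\Phi(x)$ to $x$. Asset $i$ is sold at $x$ only if $\partial_iv(x)=\varepsilon_i$, and bought only if $\partial_iv(x)=-\varepsilon_i$.
\item The feedback $\Phi$ is optimal, $\lambda_{\rm sc}(h)=\Lambda+\beta h$, and $f\circ\Phi\le\Lambda\le\lambda\le\Lambda+\beta h$.
\item $D^2u$ and $D^2v$ lie in $\cM$ and are bounded uniformly in $h$. For a.e.\ $x$ and every $z$, the vector $z'=D\Phi(x)z$ differs from $z$ only in the coordinates traded at $x$, and
\begin{equation}\label{eq:schur}
D^2v(x)z\cdot z^{\langle q-1\rangle}=D^2u(\Phi(x))z'\cdot (z')^{\langle q-1\rangle}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the convex functions $v$ with $v(0)=0$ and $Dv\in K$ whose mollifications have Hessians in $\cM$. This set is convex, and compact for locally uniform convergence. Given $v\in\mathcal S$, put $u=Pv+hf$ and let $\tilde v$ be the minimum in \eqref{eq:bellman}. By \eqref{eq:theta} the density of $Z$ is in $W^{1,1}$. Thus $u$ is $C^2$ and uniformly convex, with bounded Hessian in $\cM$. Hence $\tilde v$ is convex and semiconcave, so $\tilde v\in C^{1,1}$. The first-order conditions give i) for $\tilde v$, and $\Phi=(Du)^{-1}\circ D\tilde v$ is Lipschitz.

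On the set where exactly the assets in $I$ are traded, $|\partial_i\tilde v|=\varepsilon_i$ for $i\in I$ and $\Phi_l(x)=x_l$ for $l\notin I$. Put $S=D^2\tilde v(x)$ and $M=D^2u(\Phi(x))$. Differentiation gives, a.e.\ on this set,
\[
Sz=Mz',\qquad (Sz)_i=0\ \ (i\in I),\qquad z'_l=z_l\ \ (l\notin I).
\]
This proves \eqref{eq:schur} and $M[z]=S[z]+M[z-z']$. So $S\le M$, and $S\in\cM$ follows. Thus $v\mapsto\tilde v-\tilde v(0)$ maps $\mathcal S$ continuously into itself. The Schauder--Tychonoff theorem yields \eqref{eq:bellman}.

If $y=\Phi(x)$, then $v(y)=u(y)$, and Jensen's inequality gives $f(y)\le\Lambda$. Summing \eqref{eq:bellman} along a strategy shows that $\Phi$ is optimal with cost $\Lambda+\beta h$; the terminal term is $O(\sqrt n)$ whenever the cost of $n$ periods is $O(n)$. By optional stopping at the first date after $T$, the cost $\cC$ of this strategy is at most $\Lambda+\beta h$. The function $\phi=h^{-1}\E\int_0^{h\theta}v(\cdot+W_t)\,dt$ satisfies $\cL\phi=(Pv-v)/h\ge\Lambda-f$. So $\Lambda\le\lambda$ by Lemma \ref{lem:ver}.

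It remains to bound $L=\|D^2v\|_\infty$. For $y$ in the range of $\Phi$, let $b(z)=v(y+z)-v(y)-Dv(y)\cdot z$. Then $0\le b(z)\le L|z|^2$ and $\E b(Z)\le h\lambda$. Write $Z=\sqrt{h\theta}\,\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. For any $R$,
\[
\tr(\Sigma D^2Pv(y))=\E\Big[b(Z)\frac{|\zeta|^2-d}{h\theta}\Big]\le R\lambda+CL\,\E\big[|\zeta|^4;|\zeta|^2>R\theta\big].
\]
Since $D^2v\le D^2u\circ\Phi$, a large $R$ gives $L\le C+L/2$.
\end{proof}

The \emph{optimal chain} is $Y_k^-=Y_{k-1}+W_{T_k}-W_{T_{k-1}}$, $Y_k=\Phi(Y_k^-)$, started from any bounded $Y_0$. Its marginal values $\pi_k=Du(Y_k)$ satisfy
\begin{equation}\label{eq:euler}
\pi_k=hQY_k+\E[\pi_{k+1}\mid Y_k].
\end{equation}
The chain is Feller on a compact set, so it has an invariant law $\mu_h$. For a direction $\alpha\in\{\pm e_1,\dots,\pm e_d\}$, define the \emph{slack} $a_h^\alpha=\|\alpha\|-\partial_\alpha v\ge0$. With $Y_0\sim\mu_h$, define the turnover measure $j_h^\alpha$ by
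\[
\int F\,dj^\alpha_h=\frac1h\E\Big[\big(\alpha\cdot(Y_1^--Y_1)\big)^+\int_0^1F\big(Y_1+t(Y_1^--Y_1)\big)\,dt\Big].
\]
It is carried by $\{a_h^\alpha=0\}$, and its mass outside a fixed ball is $O(h^2)$. Average transaction costs are $\ATC_h=\sum_\alpha\|\alpha\|j_h^\alpha(\R^d)=\Lambda-\int f\,d\mu_h$. By stationarity, for Lipschitz $F\in C^1$,
\begin{equation}\label{eq:balance}
\frac1h\int(PF-F)\,d\mu_h=\sum_\alpha\int\partial_\alpha F\,dj_h^\alpha .
\end{equation}

We shall use a local maximum principle for $P$. In it, inequalities hold a.e., error terms are locally uniform, and functions on a ball are extended by zero. Cutting off in this way is harmless: by \eqref{eq:theta}, if $G$ has uniformly bounded mass on unit balls, its part outside the ball contributes $O(h^2)$ to $PG$ inside.

\begin{lemma}\label{lem:max}
Let $G_h\ge0$ be bounded in $L^1(B)$, where $B$ is an open ball, and let $G_h$ converge in distributions on $B$ to a continuous function $G$.
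\begin{enumerate}[i)]
\item If $G_h\le PG_h+O(h)$, then $(G_h-G)^+\to0$ locally uniformly, and $G_h\to G$ in $L^1_{\rm loc}(B)$.
\item If $G=0$ and $G_h\le(PG_h-ch+o(h))^+$, then on each compact subset of $B$ we have $G_h=0$ for small $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a compact set $B_0\subset B$ and a smooth cutoff $\chi$ supported in $B$ and equal to one near $B_0$.

i) Let $\gamma_t$ be the density of $W_t$, and $F=\gamma_t(x-\cdot)$ with $x\in B_0$. The function $(1-\chi)F$ has derivatives in time and space that are bounded uniformly in $t\ge0$ and $x$. Hence
\[
P(\chi F)-\chi PF=(1-\chi)PF-P((1-\chi)F)=O(h).
\]
Each power $P^l$ is a mixture of heat kernels, so $P^l(\chi G_h)\le P^{l+1}(\chi G_h)+Ch$ on $B_0$. With $n=\lfloor t/h\rfloor$ we get $G_h\le P^n(\chi G_h)+Ct$ there. A power of the characteristic function of $W_\theta$ is integrable, so the density of $P^n$ tends uniformly to $\gamma_t$ by the local limit theorem. Let $h\to0$ and then $t\to0$. The one-sided bound and weak convergence together imply convergence in $L^1_{\rm loc}$.

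ii) Choose $\eta>0$ with $\eta|\cL\chi|\le c/2$. By i), $G_h\le\eta$ on a compact neighbourhood $B_1$ of the support of $\chi$, for small $h$. Let $S$ be the essential supremum of $(G_h-\eta(1-\chi))^+$ on $B_1$. The hypothesis, used on the support of $\chi$, gives $S\le(S-ch/4)^+$. Hence $S=0$.
\end{proof}

\subsection{The Continuous Policy}\label{sec:cont}

\subsubsection{Construction}

Any sequence $h\to0$ has a subsequence along which $u_h,v_h\to w$ in $C^1_{\rm loc}$, $\mu_h\to\mu$ and $j_h^\alpha\to j^\alpha$. We fix such a subsequence. The value function $w$ is convex and $C^{1,1}$ (cf.~\citealp{Hynd,PST} for other constructions). Put
\[
a^\alpha=\|\alpha\|-\partial_\alpha w,\qquad \cN=\{Dw\in\operatorname{int}K\},\qquad s=\cL w+f-\lambda .
\]
The set $\cN$ is the no-trade region. We have $v_h\le u_h$, with equality on any compact subset of $\cN$ for small $h$. So $s\ge0$ a.e., and $s=0$ in $\cN$. Thus $\cN$ is bounded and $w$ is smooth there. In $\cN$ we have $\cL(D^2w[z])=-Q[z]$, so $D^2w$ is positive definite by the minimum principle. In particular, a value taken by $Dw$ in $\cN$ is taken at only one point. Lemma \ref{lem:max} i), applied to $C\pm D^2v_h[z]$, shows that
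\begin{equation}\label{eq:hessconv}
D^2u_h\to D^2w\quad\text{locally uniformly in }\cN .
\end{equation}
We often use that a differentiable convex function has constant gradient on any segment on which it is affine. In particular, if $a^\alpha(x)=0$, then $Dw$ is constant on the ray $x+\R_+\alpha$.

\begin{lemma}\label{lem:inside}
$\mu(\cN)=1$.
\end{lemma}
\begin{proof}
By \eqref{eq:balance}, $\cL\mu=-\sum\partial_\alpha j^\alpha$. These measures have compact support, and the fundamental solution of $\cL$ has a locally integrable gradient. So $\mu$ is absolutely continuous. Testing with mollifications of $w$ gives
\[
\int\cL w\,d\mu\le\sum_\alpha\|\alpha\|j^\alpha(\R^d)=\lambda-\int f\,d\mu .
\]
Hence $s=0$ $\mu$-a.e. For a.e.\ $(x,t)$ with $a^\alpha(x)=0$ and $t>0$, we have $D^2w(x+t\alpha)=D^2w(x)$, and thus $s(x+t\alpha)-s(x)=f(x+t\alpha)-f(x)\ne0$. By Fubini's theorem, $\{a^\alpha=0,\ s=0\}$ is Lebesgue null.
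\end{proof}

From now on $\cV$ and $\Theta$ are formed with $\phi=w$ and $l=\lambda$. The convexity argument in the next proof is standard (cf.~\citealp{MT}).

\begin{proposition}\label{prop:limit}
There is a strategy $\xi$ with $\xi_0=0$ and $X_0\sim\mu$, adapted to the augmented filtration $\mathcal F$ of $(X_0,W)$, with the following properties.
\begin{enumerate}[i)]
\item $X$ and the increments of $\xi$ are jointly stationary, and $\cV$ is a martingale. In particular $\cC(\xi)=\lambda$.
\item $p=Dw(X)$ is continuous and $p_t+\int_0^tQX_u\,du$ is a martingale. The component $\xi^i$ increases only when $p^i=\varepsilon_i$, and decreases only when $p^i=-\varepsilon_i$.
\item Let optimal chains start from uniformly bounded $Y_0^h\to X_0$ a.s., independent of $W$ and the dates. Then $\pi_{\lfloor t/h\rfloor}\to p_t$ locally uniformly in probability. For fixed $t$, $Y_{k_h}\to X_t$ in probability whenever $hk_h\to t$ in probability, and the turnover of asset $i$ on $[0,t]$ tends to $\int_0^t|d\xi^i|$ in $L^1$.
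\end{enumerate}
\end{proposition}
\begin{proof}
Let $X^h$ and $\cV^h$ belong to chains as in iii), viewed in continuous time, and let $n(t)=\min\{k:T_k\ge t\}$. By Lemma \ref{lem:ver}, \eqref{eq:bellman}, optional stopping and $u_h\to w$,
\[
0\le\E[\cV^h_t-\cV^h_0]\le\E[\cV^h_{T_{n(t)}}-\cV^h_0]=(\Lambda+\beta h-\lambda)\E T_{n(t)}+o(1)\to0 .
\]
By \eqref{eq:convex}, $X^h$ converges in $L^2([0,t]\times\Omega)$ to a limit $X$ that depends neither on the choice of $Y^h_0$ nor on the dates. Choosing $Y_0^h=X_0$ and independent dates for different $h$ shows that $X$ is $\mathcal F$-adapted. Expected turnover is bounded, so $\xi=X_0+W-X$ has a right-continuous version of finite variation. Choosing $Y_0^h\sim\mu_h$ shows that $X_t\sim\mu$ for a.e.\ $t$, and hence for every $t$.

The increments of $\pi_k$ are bounded by $C(|Y_k^--Y_{k-1}|+\sqrt h)$. By \eqref{eq:euler} and Burkholder's inequality, $\E|\pi_k-\pi_l|^4\le C(h|k-l|)^2$ when $h|k-l|\le1$. So the interpolations of $\pi$ are tight in the space of continuous paths. Also $\pi_{n(t)}=Dv_h(Y^-_{n(t)})\to Dw(X_t)$ in measure, and $hn(t)\to t$. This gives the uniform convergence in iii). Statement ii) and $\xi_0=0$ follow from \eqref{eq:euler} and Lemma \ref{lem:bellman} i).

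For fixed $t$, a.s.\ $p_t\in\operatorname{int}K$. Then $p_t$ determines $X_t$, which gives $Y_{k_h}\to X_t$ and with it stationarity. Turnover is lower semicontinuous, so $\E[\cV_t-\cV_0]\le\liminf\E[\cV_t^h-\cV_0^h]=0$. Thus $\cV$ is a martingale and the expected total transaction costs converge. Together with lower semicontinuity for each asset, this gives convergence of each turnover in $L^1$.
\end{proof}

\begin{lemma}\label{lem:hess}
The process $D^2w(X_t)$ has a bounded c\`adl\`ag modification $M$ with values in $\cM$, and
\begin{equation}\label{eq:M}
dp=-QX\,dt+M\,dW,\qquad dM=-Q\,dt+dA+D^3w(X)\,dW .
\end{equation}
Here $A$ is predictable and increasing in the matrix order, with $\E A_t=Qt$. Moreover,
\begin{equation}\label{eq:fit}
\tfrac12\tr(\Sigma M)=\lambda-f(X),\qquad M_{ii}\le C\big(\varepsilon_i^2-(p^i)^2\big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Add the submartingales $\cV$ of the positions $X\pm rz$, subtract twice the martingale $\cV$ of $X$, divide by $r^2$ and let $r\to0$. By Lemma \ref{lem:inside} and bounded convergence, $D^2w(X_t)[z]+Q[z]t$ is a submartingale. The Doob--Meyer decomposition, polarization and martingale representation give \eqref{eq:M}. The integrands are identified on the intervals where $p\in\operatorname{int}K$; these have full measure, and $dX=dW$ on them. The first part of \eqref{eq:fit} says that $s=0$ in $\cN$.

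For the second part, let $\eta\in(0,1)$, $R=(\varepsilon_i^2+\eta-(p^i)^2)^{1/2}$ and $U=M_{ii}-LR$. On $\{U>0\}$ we have $d\langle p^i\rangle\ge cL^2R^2dt$. So the finite variation part of $dU$ is there at least
\[
\big(-Q_{ii}+(cL^3-CL)/R\big)\,dt\ge dt,
\]
for a large $L$ independent of $\eta$. It\^o's formula and stationarity give
\[
0=\E(U_1^+)^3-\E(U_0^+)^3\ge3\E\int_0^1(U_t^+)^2dt .
\]
Hence $U\le0$. Now let $\eta\to0$.
\end{proof}

\subsubsection{Faces}

Let $O^\alpha$ be the open set on which all slacks other than $a^\alpha$ are positive. Define
\[
\Gamma^\alpha=\partial\cN\cap O^\alpha\cap\{\partial_\alpha f>0\},\qquad\Gamma=\bigcup_\alpha\Gamma^\alpha .
\]
When working with one face we take $\alpha=e_1$, drop it from $a$, $a_h$, $j$ and $j_h$, and write $x=(x_1,x')$, $g=\partial_1f$ and $\psi=-\partial_1a$. On compact subsets of $O^\alpha$ and for small $h$, the only possible trade is a sale of asset $1$. There $\partial_1v_h=\min(\partial_1u_h,\varepsilon_1)$, that is,
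\begin{equation}\label{eq:obst}
a_h=(Pa_h-hg)^+,\qquad \zeta_h:=(Pa_h-a_h)/h=\min(Pa_h/h,\,g).
\end{equation}
Letting $h\to0$ shows that $|\cL a|\le|g|$ and $\cL a\le g$ in $O^\alpha$. So $a\in W^{2,r}_{\rm loc}(O^\alpha)$ for all finite $r$, and $\cL a=g\one_{\{a>0\}}$. By the minimum principle, $g\ge0$ at the zeros of $a$ in $O^\alpha$.

We use the following theorem of \citet{Caf77} and \citet{KN}. Let $a\ge0$ solve $\cL a=g\one_{\{a>0\}}$ with $g$ smooth and positive, and let $\{a=0\}$ have positive lower Lebesgue density at one of its boundary points. Then near that point the boundary is a smooth hypersurface, and $a$ is smooth up to it.

\begin{lemma}\label{lem:face}
For $\alpha=e_1$, the face $\Gamma^\alpha$ is a smooth graph $x_1=b(x')$ over an open set. Near it, $\cN=\{x_1<b(x')\}$, the function $a$ is smooth on $\overline\cN$, and
\begin{equation}\label{eq:s}
s(x)=\big(f(x)-f(b(x'),x')\big)\one_{\{x_1>b(x')\}} .
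\end{equation}
If $x\in\Gamma$, then $Dw$ takes the value $Dw(x)$ at no other point of $\overline\cN$.
\end{lemma}
\begin{proof}
We use the directional monotonicity argument (cf.~\citealp{Caf98,CQ}). Take a closed ball of radius $2r$ in $O^\alpha\cap\{g>0\}$, centred on $\Gamma^\alpha$, and $L$ with $Lg\ge1+|Dg|$ on it. For a unit vector $e$, let $H=La+\partial_ea-R\psi$. Then $\cL H\ge1$ on $\{a>0\}$ and $H=0$ on $\{a=0\}$. As $\psi>0$ on $\{a>0\}$, we have $H^+\to0$ uniformly as $R\to\infty$. For large $R$ and $y$ in the concentric ball of radius $r$, the maximum principle for $H-|\cdot-y|^2/\tr\Sigma$ on $\{a>0\}\cap B_r(y)$ gives $H(y)\le0$. So $|Da|\le-R\,\partial_1a$, and $\{a=0\}$ is locally a Lipschitz epigraph. The theorem just quoted gives smoothness. Points above $\Gamma^\alpha$ are interior to $\{a=0\}$, so $\Gamma^\alpha$ is a single graph. Integrating $\partial_1s=g-\cL a=g\one_{\{a=0\}}$ gives \eqref{eq:s}.

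By \eqref{eq:s}, $\cL w$ is Lipschitz near $x\in\Gamma^\alpha$, so $w$ is $C^2$ there. On the convex set $F=\{Dw=Dw(x)\}$ the function $w$ is affine, so its second differences are convex functions on $F$. Hence $s\ge0$ is strictly convex on $F$ near $x$, and has only one zero there. If $F$ contained points $z$ near $x$ with $z'\ne x'$, then $(b(z'),z')\in F$ would be a second zero. So $F=x+\R_+e_1$, which meets $\overline\cN$ only at $x$.
\end{proof}

On $\Gamma^\alpha$, let $J$ be the boundary value of $-\partial_\alpha^3w$ from inside $\cN$. Since $a^\alpha$ and its gradient vanish on $\Gamma^\alpha$,
\begin{equation}\label{eq:J}
J=2\,\partial_\alpha f\,\frac{(\mathbf n\cdot\alpha)^2}{\Sigma[\mathbf n]},
\end{equation}
where $\mathbf n$ is the normal. So $J$ is positive and bounded. The turnover measure of the continuous policy on $\Gamma$ is
\[
\nu(B)=\sum_i\E\int_0^1\one_{B\cap\Gamma}(X_t)\,|d\xi_t^i| .
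\]
As $p$ is continuous, Lemma \ref{lem:face} shows that $X$ jumps neither from nor to $\Gamma$. If $F$ is smooth with compact support that meets $\partial\cN$ only in $\Gamma^\alpha$, It\^o's formula therefore gives
\begin{equation}\label{eq:locbal}
\int\cL F\,d\mu=\int_{\Gamma^\alpha}\partial_\alpha F\,d\nu .
\end{equation}

\subsubsection{Corners}

A point is a \emph{corner} if at least two slacks vanish there.

\begin{proposition}\label{prop:corners}
Almost surely $dA$ is carried by $\{t:X_t\in\Gamma\}$, and
\begin{equation}\label{eq:Aii}
\one_{\{|p^i|=\varepsilon_i\}}\,dA_{ii}=(J\one_\Gamma)(X)\,|d\xi^i| .
\end{equation}
Furthermore,
\begin{equation}\label{eq:sum}
\sum_\alpha\int_{\Gamma^\alpha}\partial_\alpha f\,d\nu=\tfrac12\tr(Q\Sigma).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: $dA_{11}$ does not charge $\{|p^1|=\varepsilon_1,\ |p^2|=\varepsilon_2\}$.} By \eqref{eq:fit}, at these times $Me_1=Me_2=0$ and $A_{11}$ does not jump. We consider a vector process $V$ in two cases:
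\begin{enumerate}[(a)]
\item $V=(Me_1,Me_2,\partial_2f(X))$, on a bounded time interval;
\item $V=(Me_1,Me_2)$, on a bounded stochastic interval on which $|\partial_2f(X)|\ge c$.
\end{enumerate}
The first component of $V$ is $M_{11}$. It suffices to show in both cases that the continuous part of $A_{11}$ does not charge $\{V=0\}$. Indeed, countably many intervals as in (b) cover all continuity times of $X$ at which $\partial_2f(X)\neq0$.

Write $dV=H\,dW+dB$, where $B$ has integrable variation. For a.e.\ $t$ we have $V\ne0$; put $H^\perp=(\mathrm{Id}-VV^\top/|V|^2)H$. We claim that for every $\eta>0$ there is $C_\eta$ with
\begin{equation}\label{eq:rank}
\frac{M_{11}}{|V|}\,|H|^2\le\eta|H|^2+C_\eta|H^\perp|^2 .
\end{equation}
The block of $H$ belonging to $Me_i$ is the symmetric matrix $D^2\partial_iw$, and $\tr(\Sigma D^2\partial_iw)=-2\partial_if$. In case (a) the last row of $H$ is $(Qe_2)^\top$. So $|H|\ge c$ in both cases.

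If \eqref{eq:rank} fails, there are points of $\cN$ along which $|H^\perp|/|H|\to0$ and $M_{11}/|V|\ge\eta$. Pass to limits $\hat V$ of $V/|V|$, $\hat H$ of $H/|H|$, $t$ of $1/|H|$ and $f_i$ of $\partial_if$. Then $\hat H=\hat Vz^\top$ for a unit vector $z$. By symmetry of the blocks, the parts of $\hat V$ that come from $Me_1$ and $Me_2$ have the form $c_1z$ and $c_2z$, where
\[
c_1z_1\ge\eta,\qquad c_1z_2=c_2z_1,\qquad c_i\Sigma[z]=-2tf_i .
\]
Condition \eqref{eq:cone} with $q=2$ gives $M_{12}^2\le(1-\kappa)^2M_{11}M_{22}$. In the limit, $(c_1z_2)^2\le(1-\kappa)^2(c_1z_2)^2$. Hence $z_2=0$ and $c_2=0$. As $c_1\ne0$, we get $t>0$ and $f_2=0$, which is impossible in case (b). In case (a), $tQe_2$ is a multiple of $z$, which contradicts $z_2=0$. This proves \eqref{eq:rank}.

It\^o's formula for the Lipschitz convex function $(|V|^2+\epsilon^2)^{1/2}$ gives
\[
\E\int\frac{|V|^2|H^\perp|^2+\epsilon^2|H|^2}{(|V|^2+\epsilon^2)^{3/2}}\,dt\le C,
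\]
uniformly in $\epsilon$. Therefore
\begin{equation}\label{eq:energy}
\E\int\frac{|H^\perp|^2}{|V|}\,dt<\infty,\qquad\frac1\epsilon\,\E\int\one_{\{|V|\le\epsilon\}}|H|^2dt\le C .
\end{equation}
Now apply It\^o's formula to $M_{11}\chi(|V|/\epsilon)$, where $\chi$ is smooth, equals one near zero and vanishes beyond one. As a function of $V$, this tends to zero uniformly as $\epsilon\to0$. Its gradient is bounded, and tends to the first unit vector on $\{V=0\}$ and to zero elsewhere. Its jumps are at most $C\min(\epsilon,|\Delta B|)$, so their sum tends to zero in $L^1$. The first row of $H$ has norm at most $|H^\perp|+M_{11}|H|/|V|$. By \eqref{eq:rank}, the second-order term is thus bounded by
\[
\frac C\epsilon\int\one_{\{|V|\le\epsilon\}}\big(\eta|H|^2+C_\eta|H^\perp|^2\big)\,dt .
\]
By \eqref{eq:energy}, the upper limit of its expectation is at most $C\eta$. Since $\eta$ is arbitrary, $\E\int\one_{\{V=0\}}dA_{11}^c=0$.

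\emph{Step 2: $dA$ does not charge corners.} Fix a set $I$ of at least two assets. Let $\mathcal Z$ be the set of times at which $|p^i|=\varepsilon_i$ exactly for $i\in I$. It is predictable and Lebesgue null. By Step 1, $dA_{ii}$ does not charge $\mathcal Z$ for $i\in I$. Fix $l\notin I$ and define, for $M\in\cM$,
\[
\Psi_q(M)=\inf\big\{Mz\cdot z^{\langle q-1\rangle}:z\in e_l+\operatorname{span}(e_i:i\in I)\big\},\qquad R_q=M_{ll}-\Psi_q .
\]
Then $0\le R_q\le M_{ll}$. Put $r_i=M_{il}/M_{ii}$, with $0/0=0$. The choice $z=e_l-\frac12r_ie_i$ gives $R_q\ge2^{-q}M_{ii}|r_i|^q$. By \eqref{eq:cone},
\[
R_q\le\sum_{i\in I}M_{ii}\sup_{t\ge0}\big(|r_i|(t+t^{q-1})-\kappa t^q\big)\le C\sum_{i\in I}M_{ii}(1+|r_i|^q).
\]
Consequently, for $2\le q<q'\le q_0$ and $\eta>0$,
\begin{equation}\label{eq:interp}
R_q\le\eta R_{q'}+C_\eta\sum_{i\in I}M_{ii}.
\end{equation}

Let $K_I$ be the set of $p\in K$ with $|p^i|<\varepsilon_i$ for all $i\notin I$. The function $\Psi_q$ is a nonnegative infimum of linear functions, and $D^2u_h=hQ+PD^2v_h$. So \eqref{eq:schur} gives
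\[
\Psi_q(D^2u_h(Y_0))\ge\E\big[\Psi_q(D^2u_h(Y_1))\one_{\{\pi_1\in K_I\}}\mid Y_0\big].
\]
Iterate this between the first dates after two fixed times, and let $h\to0$. The set $K_I$ is open in $K$, and $\Psi_q$ is continuous at the positive definite points of $\cM$. Let $\tau_r$ be the first time after $r$ at which $p\notin K_I$. By Proposition \ref{prop:limit} iii), \eqref{eq:hessconv} and Fatou's lemma, $\Psi_q(M_t)\one_{\{t<\tau_r\}}$ is a supermartingale for $t\ge r$. We pass to its right-continuous regularization, which preserves \eqref{eq:interp}. Then $R_q$ is a semimartingale on $[r,\tau_r)$. Martingales of $\mathcal F$ are stochastic integrals and do not charge $\mathcal Z$. Hence, on $(r,\tau_r)$,
\[
\one_{\mathcal Z}\,dR_2\ge\one_{\mathcal Z}\,dA_{ll}.
\]
Fix $q\in(2,q_0)$. By \eqref{eq:interp}, $U=\eta R_q+C_\eta\sum_{i\in I}M_{ii}-R_2\ge0$. By \eqref{eq:fit} and \eqref{eq:interp} with $q'=q_0$, we have $U_-=0$ on $\mathcal Z$. For a nonnegative semimartingale, $\int\one_{\{U_-=0\}}dU$ is increasing, by Tanaka's formula. Thus
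\[
\int_{(r,\tau_r\wedge T)}\one_{\mathcal Z}\,dA_{ll}\le\eta\int_{(r,\tau_r\wedge T)}\one_{\mathcal Z}\,dR_q .
\]
The last integral is finite and does not depend on $\eta$, so the left side is zero. The intervals with rational $r$ cover $\mathcal Z$. Hence no diagonal entry of $dA$ charges $\mathcal Z$, and neither does $dA$.

\emph{Step 3: faces.} At the remaining times charged by $dA$ exactly one slack vanishes, say $a^{e_1}$. Then $X$ does not jump. Indeed, a jump would be parallel to $e_1$ with both ends off $\Gamma$, so $g$ would vanish at both ends, although $\partial_1g>0$. Comparing \eqref{eq:M} and \eqref{eq:fit} with It\^o's formula for $f(X)$, we find $\frac12\tr(\Sigma\,dA)=g(X)\,d\xi^1$ at these times. This vanishes off $\Gamma$. Together with $\E A_1=Q$, it also gives \eqref{eq:sum}. Finally, It\^o's formula for a local smooth extension of $\psi|_{\cN}$ across $\Gamma^{e_1}$ gives \eqref{eq:Aii}.
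\end{proof}

\subsection{Small Trades}\label{sec:small}

In this section the continuous policy is the one constructed with $\theta\equiv1$.

\begin{theorem}\label{thm:small}
Let $d\ge1$, let $Q$ and $\Sigma$ be positive definite, and let all $\varepsilon_i>0$. Then $\Xi=\int_\Gamma J^{1/3}d\nu$ is positive and finite, and
\[
\lambda_{\rm tr}(N)=\lambda+\frac{\Xi^3}{24N^2}+o(N^{-2})\qquad(N\to\infty).
\]
The same expansion holds if simultaneous orders in different assets are counted separately.
\end{theorem}

\begin{proof}
By \eqref{eq:J} and \eqref{eq:sum}, $0<\Xi<\infty$. We prove the lower bound when trading times are counted, and the upper bound when orders are counted.

\emph{Lower bound.} Put $\delta=\Xi/N$. Take a smooth $\sigma\ge0$ on $\Gamma$ with compact support and $J\sigma^3\le1$. On the face $\alpha=e_1$, regard $J$ and $\sigma$ as functions of $x'$. With $t=x_1-b(x')$ and $r=\delta\sigma/2$, define
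\[
\phi^\alpha(x)=-\chi(t)\frac J2\int_t^\infty\big(r^2-(y^+)^2\big)^+dy,\qquad \phi_0^\alpha(x)=\chi(t)\frac{J\sigma^2}8\,t .
\]
Here $\chi$ is a fixed smooth cutoff equal to one near zero. Take its support so narrow that the support of $\phi^\alpha$ lies in the neighbourhood described by Lemma \ref{lem:face}, and that the supports for different $\alpha$ have disjoint images under $Dw$. Let $\phi$ and $\phi_0$ be the sums over $\alpha$. Then $\phi\in C^{1,1}$ and $|\phi|+|D\phi|\le C\delta^2$.

In $\cN$ we have $\cL\phi=\delta^2\cL\phi_0+O(\delta^3)$. In the layer $0<t<r$, \eqref{eq:J} and \eqref{eq:s} give
\[
\cL\phi=-\tfrac12Jt\,\Sigma[Dt]+O(\delta^2)=-s+O(\delta^2).
\]
Beyond the layer $\phi=0$. Hence
\begin{equation}\label{eq:low1}
s+\cL\phi\ge\delta^2F-C\delta^3\ \text{ a.e.},\qquad F=\one_{\cN}\cL\phi_0-C\one_{\cN^c}.
\end{equation}

Put $S(x,y)=\|x-y\|-w(x)+w(y)\ge0$. We claim that for all $x,y$,
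\begin{equation}\label{eq:low2}
\phi(x)-\phi(y)\le S(x,y)+\delta^3/12+C\delta^4 .
\end{equation}
If $S(x,y)=0$, then $Dw(x)=Dw(y)$. So $S\ge c$ when $x$ and $y$ lie in the supports of two different terms, and it suffices to prove \eqref{eq:low2} for $\phi^\alpha$ with $\alpha=e_1$. If $x$ is in its support, let $z=(x_1,y')$. Then $S(x,y)=S(x,z)+S(z,y)$. The other slacks are positive near $x$, so for small $\delta$,
\[
S(x,z)\ge c\min(|x'-y'|,1)\ge\phi^\alpha(x)-\phi^\alpha(z).
\]
If only $y$ is in the support, use $z=(y_1,x')$ instead. We may thus assume $x'=y'$. For a purchase the claim is clear, as $a^{-e_1}\ge c$ on the support. For a sale, use that $a=\frac J2t^2+O(|t|^3)$ and $a\ge ct^2$ for $t<0$ in the support. This gives
\[
\phi^\alpha(x)-\phi^\alpha(y)-S(x,y)\le\int(\partial_1\phi^\alpha-a)^+dx_1\le\frac J2\int_{-r}^r(r^2-t^2)\,dt+C\delta^4=\frac{J\sigma^3\delta^3}{12}+C\delta^4,
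\]
and \eqref{eq:low2} follows.

Consider strategies $\xi^N$ with $\TF(\xi^N)\le N$ and $\cC(\xi^N)\to\lambda$; for others there is nothing to prove. Use horizons $T\to\infty$ along which $\E|X_T^N|$ is bounded. By \eqref{eq:convex}, the long-run average of $\E|X^N-X|^2$ tends to zero as $N\to\infty$. The function $F$ is bounded and $\mu$-a.e.\ continuous. So by \eqref{eq:locbal}, the average of $\E F(X^N)$ tends to
\[
\int\cL\phi_0\,d\mu=\frac18\int J\sigma^2d\nu .
\]
Between trades $X^N$ is a Brownian motion, so It\^o's formula applies to $w+\phi$. With \eqref{eq:low1} and \eqref{eq:low2} it yields
\[
\cC(\xi^N)-\lambda\ge\frac{\delta^2}8\int J\sigma^2d\nu-\frac{N\delta^3}{12}-o(\delta^2).
\]
Letting $\sigma\uparrow J^{-1/3}$ gives $\liminf N^2(\lambda_{\rm tr}(N)-\lambda)\ge\Xi^3(\frac18-\frac1{12})=\Xi^3/24$.

\emph{Upper bound.} We round the orders of the optimal chain to a randomly shifted lattice, a device known as dithering \citep{Sch}. Fix a continuous $\sigma$ on $\R^d$ with $c\le\sigma\le C$, and $\tau$ with $1/\tau\in\mathbb N$. Given $\delta$, take $h\le\delta^3$ in our subsequence and split the dates into blocks of length $n=\lfloor\tau/h\rfloor$.

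At the start of each block, launch a fictitious optimal chain $Y$ from the actual position, and let $\eta_k$ be its cumulative net sales. Put $\Delta=\delta\sigma(Y_0)$, and draw independent uniform variables $U_i$ on $[0,1]$. Asset $i$ is not actually traded until $|\eta^i_k|$ first exceeds $\Delta$. From then on it is \emph{active}: its actual net sales in the block equal the point of $\Delta(U_i+\mathbb Z)$ nearest to $\eta_k^i$.

Write the actual position as $Y_k+\epsilon_k$, so that $\epsilon_0=0$ and $|\epsilon_k^i|\le\Delta$. Given the chain, the active components of $\epsilon_k$ are independent and uniform on $[-\Delta/2,\Delta/2]$. The conditional expected number of orders in asset $i$ is at most one plus its fictitious turnover divided by $\Delta$.

An asset is actually traded only when the chain trades it, and in the same direction. So actual transaction costs at date $k$ exceed the fictitious ones by $-\pi_k\cdot(\epsilon_k-\epsilon_{k-1})$. Compare the costs of the two over a block, with terminal cost $u_h$. The terms linear in $\epsilon$ add up to $\sum_{k<n}(\pi_{k+1}-\pi_k+hQY_k)\cdot\epsilon_k$, which has mean zero by \eqref{eq:euler}. The expected excess is therefore
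\begin{equation}\label{eq:excess}
\E\Big[\frac h2\sum_{k<n}Q[\epsilon_k]+u_h(Y_n+\epsilon_n)-u_h(Y_n)-\pi_n\cdot\epsilon_n\Big]\le C\delta^2 .
\end{equation}
The resulting strategy $\xi^\delta$ costs $\lambda_{\rm sc}(h)=\lambda+O(\delta^3)$, plus the long-run average of \eqref{eq:excess} divided by $nh$.

In particular $\cC(\xi^\delta)\to\lambda$. By \eqref{eq:convex}, the long-run average of $\E|X^\delta-X|^2$ tends to zero. Apply \eqref{eq:convex} again, with $t$ the start of a block and $r$ averaged over the preceding block. As $\Theta(x,x')\le C|x-x'|^2$, the average of $\E\Theta(X^\delta,X)$ over the starts of blocks also tends to zero. For $x\in\cN$, $\Theta(\cdot,x)$ vanishes only at $x$. Hence the law of $Y_0$, averaged over sufficiently many blocks, tends to $\mu$ as $\delta\to0$. We may thus evaluate the long-run averages by applying Proposition \ref{prop:limit} iii) to a single block with this initial law.

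Let $\tau_i$ be the first time at which $|p^i|=\varepsilon_i$, and $\rho_i\ge\tau_i$ the first time at which $\xi^i$ moves. Up to events of vanishing probability, $\epsilon^i\equiv0$ if $\tau_i>\tau$, and asset $i$ is active at the end of the block if $\rho_i<\tau$. By \eqref{eq:excess} and \eqref{eq:hessconv},
\begin{align*}
\limsup_{\delta\to0}\frac{\cC(\xi^\delta)-\lambda}{\delta^2}&\le\frac1{24\tau}\sum_i\E\big[\sigma(X_0)^2M_{ii}(\tau);\tau_i\le\tau\big]\\
&\qquad+\frac C\tau\sum_i\E\big[M_{ii}(\tau);\tau_i\le\tau\le\rho_i\big]+C\sum_i\mathbb P(\tau_i\le\tau),\\
\limsup_{\delta\to0}\delta\,\TF(\xi^\delta)&\le\frac1\tau\sum_i\E\Big[\frac1{\sigma(X_0)}\int_0^\tau|d\xi^i|\Big].
\end{align*}

Now let $\tau\to0$. Clearly $\mathbb P(\tau_i\le\tau)\to0$. Also,
\[
b_i(\tau):=\E\int_{(\tau_i\wedge\tau,\tau]}\one_{\{|p^i|<\varepsilon_i\}}\,dA_{ii}=o(\tau).
\]
To see this, use stationarity to sum over the $1/\tau$ blocks in $[0,1]$, and then continuity of $p$ and dominated convergence. Since $M_{ii}(\tau_i)=0$, optional stopping in \eqref{eq:M}, together with \eqref{eq:Aii}, gives $\E[M_{ii}(\tau);\tau_i\le\tau\le\rho_i]\le b_i(\tau)$ and
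\[
\E\big[\sigma(X_0)^2M_{ii}(\tau);\tau_i\le\tau\big]\le\E\Big[\sigma(X_0)^2\int_0^\tau(J\one_\Gamma)(X)\,|d\xi^i|\Big]+Cb_i(\tau).
\]
So the upper limits of the two bounds are at most
\[
\frac1{24}\int J\sigma^2d\nu\qquad\text{and}\qquad\sum_i\E\int_0^1\frac{|d\xi_t^i|}{\sigma(X_{t-})}.
\]
Let $\sigma$ approximate the function that equals $\min(J^{-1/3},R)$ on $\Gamma$ and $R$ elsewhere, and let $R\to\infty$. The two expressions tend to $\Xi/24$ and $\Xi$. Taking $\delta$ slightly larger than $\Xi/N$ completes the proof.
\end{proof}

\begin{remark}\rm
Let $\mathcal T_i=\E\int_0^1|d\xi^i|$ be the turnover of asset $i$. By \eqref{eq:Aii}, the integral of $J\,d\nu$ over its two faces is at most $Q_{ii}$. H\"older's inequality gives
\[
\Xi\le\sum_iQ_{ii}^{1/3}\mathcal T_i^{2/3}.
\]
For one asset equality holds, and the loss is asymptotically $Q\Delta^2/24$ with trade size $\Delta=\mathcal T_1/N$.
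\end{remark}

\subsection{Scheduled Trades}\label{sec:sched}

\begin{theorem}\label{thm:sched}
Let $d\ge1$, let $Q$ and $\Sigma$ be positive definite, let all $\varepsilon_i>0$, and let the waiting times satisfy \eqref{eq:theta}. Then, as $h\to0$,
\[
\lambda_{\rm sc}(h)=\lambda+\frac h8\,\E[\theta^2]\tr(Q\Sigma)+o(h),\qquad \ATC_h=\frac23\lambda+o(h).
\]
\end{theorem}

We first express $\Lambda'(h)$ as an integral against turnover. Let $\varphi(y)=\E e^{-y\theta}$. Define even kernels $\cB$ and $k$ by their Fourier transforms at frequency $\omega$:
\[
\hat\cB=\frac{-y\varphi'(y)}{1-\varphi(y)},\qquad\hat k=\frac{1-\hat\cB}{1-\varphi(y)},\qquad y=\tfrac12\Sigma[\omega].
\]
Both transforms are smooth, with $\hat\cB(0)=1$ and $\hat k(0)=m/2$. By \eqref{eq:theta}, $|\varphi^{(n)}(y)|\le C_ny^{-n-1/2}$. So the derivatives of order $n$ of $\hat\cB$ and $\hat k-1$ are $O((1+|\omega|)^{-1-n})$. The inverse transform of such a symbol is integrable and rapidly decreasing at infinity \citep[Chapter VI]{Stein}. Let $\cB_h$ and $k_h$ denote convolution with these kernels at scale $\sqrt h$. Comparing Fourier transforms, for Lipschitz $F$,
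\begin{equation}\label{eq:kernels}
\tfrac12\E[Z\cdot DF(\cdot+Z)]=(P-\mathrm{Id})\cB_hF,\qquad\cB_hF-F=k_h(PF-F).
\end{equation}
Define the signed measure $\ell_h=h^{-1}\sum_\alpha(\cB_ha_h^\alpha)\,j_h^\alpha$.

\begin{lemma}\label{lem:deriv}
For all $h$,
\begin{equation}\label{eq:virial}
\int f\,d\mu_h-\tfrac12\ATC_h=-h\,\ell_h(\R^d).
\end{equation}
The function $\Lambda$ is locally Lipschitz on $(0,1)$, and $\Lambda'(h)=-\ell_h(\R^d)$ for a.e.\ $h$.
\end{lemma}
\begin{proof}
For the stationary chain, with $Z=Y_1^--Y_0$, equation \eqref{eq:euler} gives
\[
h\,\ATC_h=\E[\pi_1\cdot(Y_0+Z-Y_1)]=\E[\pi_1\cdot Z]-2h\int f\,d\mu_h .
\]
By \eqref{eq:kernels} and \eqref{eq:balance} with $F=\cB_hv$, we also have $\frac12\E[\pi_1\cdot Z]=h\,\ATC_h-h^2\ell_h(\R^d)$. This proves \eqref{eq:virial}. By Brownian scaling, the positions $rY_k$ are feasible for the mean waiting time $r^2h$. So
\[
\Lambda(r^2h)\le r^2\int f\,d\mu_h+\ATC_h/r,
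\]
with equality at $r=1$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:lcorner}
The measures $|\ell_h|$ are bounded and tight. No weak limit $\ell$ of $\ell_h$ along our subsequence charges the corners.
\end{lemma}
\begin{proof}
Fix $z\in\R^d$ and put $y=\sqrt h\,z$. For the stationary chain, define
\begin{align*}
U_k&=h^{-1}\big(u(Y_k+y)-u(Y_k)-\pi_k\cdot y\big),\\
D_k&=h^{-1}\big(v(Y_k+y)-v(Y_k)-v(Y_k^-+y)+v(Y_k^-)\big).
\end{align*}
Integration along the trade segment shows that $D_k\ge0$ and that, for continuous $\chi\ge0$ on $K$,
\[
S_h(z,\chi):=\frac1h\sum_\alpha\int\chi(Dv)\,a_h^\alpha(\cdot+y)\,dj_h^\alpha=\frac1h\E[\chi(\pi_1)D_1].
\]
As $u\ge v$, with equality at $Y_k$,
\[
U_k-D_k\ge h^{-1}\big(v(Y_k^-+y)-v(Y_k^-)-\pi_k\cdot y\big)\ge0 .
\]
By \eqref{eq:bellman}, the middle term has conditional mean $U_{k-1}-\frac h2Q[z]$. Hence $D_k\le U_k\le C|z|^2$, and
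\begin{equation}\label{eq:D}
\E[D_k\mid Y_{k-1}]\le\E[U_k\mid Y_{k-1}]-U_{k-1}+\tfrac h2Q[z].
\end{equation}
In particular $S_h(z,1)\le\frac12Q[z]$. Integrating against $|\cB(z)|\,dz$ bounds $|\ell_h|$. Tightness holds because the mass of $j_h^\alpha$ outside a fixed ball is $O(h^2)$.

By \eqref{eq:D}, the conditional means of all remainders of the sum $\sum_{k\le1/h}D_k$ are bounded. Its terms are bounded too, so the sum is bounded in $L^2$. Partition $[0,1]$ finely, and freeze $\chi(\pi_k)$ at the left end of each interval. By Proposition \ref{prop:limit} iii) and the Cauchy--Schwarz inequality, the resulting error in $\E\sum_{k\le1/h}\chi(\pi_k)D_k$ vanishes as first $h$ and then the mesh tend to zero. Also $U_{\lfloor t/h\rfloor}\to\frac12M_t[z]$, by \eqref{eq:hessconv}. So \eqref{eq:D} and \eqref{eq:M} give
\[
\limsup_{h\to0}S_h(z,\chi)\le\frac12\E\int_0^1\chi(p)\,dA[z].
\]
Integration against $|\cB(z)|\,dz$ yields $\int\chi(Dw)\,d|\ell|\le C\,\E\int_0^1\chi(p)\tr(dA)$. Now apply Proposition \ref{prop:corners}.
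\end{proof}

\begin{lemma}\label{lem:lface}
On $O^\alpha$, every such limit satisfies $\ell=\frac m4\,\one_{\Gamma^\alpha}\,\partial_\alpha f\,\nu$.
\end{lemma}
\begin{proof}
Take $\alpha=e_1$. On the support of $j_h$ we have $a_h=0$. So \eqref{eq:kernels} gives $\ell_h=(k_h\zeta_h)\,j_h$ locally in $O^\alpha$. By \eqref{eq:obst}, $|\zeta_h|\le|g|$ there. Everywhere $|\zeta_h|\le C/h$, so distant values contribute only $o(1)$ to $k_h\zeta_h$. Hence $|\ell|\le C|g|\,j$ on $O^\alpha$. It remains to work in a small ball $B$ around a point $x_0$ with $a(x_0)=0$ and $g(x_0)>0$.

\emph{Step 1: turnover as an exit distribution.} By \eqref{eq:obst} and Lemma \ref{lem:max} ii), $a_h$ vanishes for small $h$ on compact subsets of the interior of $\{a=0\}$ near $x_0$. This interior contains the points just above $x_0$, and $Dv_h$ is constant on the rays in direction $e_1$ from there. So if $B$ is small, every trade segment that meets $B+\R_+e_1$ is a sale of asset $1$ alone.

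Define a measure $\varrho_h$ by
\[
\int F\,d\varrho_h=\int\!\!\int_0^\infty F(y-te_1)\,dt\,\mu_h(dy),
\]
and define $\varrho$ likewise from $\mu$. Then $P\varrho_h-\varrho_h=hj_h$ in $B$. There $\varrho_h$ is carried by $\{\partial_1u_h<\varepsilon_1\}=\{a_h>0\}$, and $j_h$ by the complement. Thus both have densities in $B$. With $\psi_h=-\partial_1a_h$,
\begin{equation}\label{eq:pair}
\varrho_h=\one_{\{a_h>0\}}P\varrho_h,\qquad hj_h=\one_{\{a_h=0\}}P\varrho_h,\qquad\psi_h=\one_{\{a_h>0\}}(P\psi_h+hQ_{11}).
\end{equation}
In the limit $\cL\varrho=j$. By Lemma \ref{lem:inside}, $\varrho=0$ on $\{a=0\}$. So $j$ is carried by $\Gamma^\alpha$ in $B$, and we may assume $x_0\in\Gamma^\alpha$. Comparing \eqref{eq:locbal} with the limit of \eqref{eq:balance} shows that $j=\nu$ in $B$.

\emph{Step 2: $\varrho_h$ is nearly proportional to $\psi_h$.} As a nonnegative subsolution, $\varrho$ lies in $H^1_{\rm loc}(B)$, so it has zero trace on $\Gamma^\alpha$. It solves $\cL\varrho=0$ in $\cN$, and is therefore smooth up to $\Gamma^\alpha$. The function $\psi$ also vanishes on $\Gamma^\alpha$, with $\partial_1\psi=-J\neq0$. So $\varrho/\psi\to c_0$ and $a/\psi\to0$ at $x_0$ from within $\cN$, for some $c_0\ge0$. By \eqref{eq:pair} and Lemma \ref{lem:max} i), $\varrho_h\to\varrho$ and $\psi_h\to\psi$ in $L^1_{\rm loc}(B)$.

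Given $\eta>0$, take $L$ with $Lg\ge1+(c_0+\eta)Q_{11}$ in $B$, and put
\[
G_h=\big(La_h-\eta\psi_h\pm(\varrho_h-c_0\psi_h)\big)^+ .
\]
By \eqref{eq:obst} and \eqref{eq:pair}, $G_h\le(PG_h-h+o(h))^+$. Also $G_h\to0$ in $L^1$ near $x_0$. Lemma \ref{lem:max} ii) gives $|\varrho_h-c_0\psi_h|\le\eta\psi_h$ near $x_0$. Hence, in a smaller neighbourhood,
\begin{equation}\label{eq:ratio}
|j_h-c_0\omega_h|\le\eta\,\omega_h+o(1),\qquad\omega_h:=h^{-1}\one_{\{a_h=0\}}P\psi_h=Q_{11}\one_{\{a_h>0\}}-\partial_1\zeta_h .
\end{equation}

\emph{Step 3: the factor one half.} In $B$ we have $\one_{\{a_h>0\}}\to\one_\cN$ and $\zeta_h\to g\one_\cN$, boundedly and a.e. So $\omega_h\ge0$ converges vaguely to a measure $\omega$, and $\partial_1\zeta_h$ is bounded in $L^1_{\rm loc}$. For $\chi\in C_c^\infty(B)$, integration by parts gives
\[
\int\chi^2g\,\omega_h\to\int_\cN\partial_1(\chi^2g^2).
\]
Since $k$ is even, $\int k_h(\chi\zeta_h)\,\partial_1(\chi\zeta_h)=0$. Moreover $k_h(\chi\zeta_h)=\chi\,k_h\zeta_h+o(1)$ uniformly, and $k_h\zeta_h\to\frac m2g\one_\cN$ in $L^1_{\rm loc}$. Therefore
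\[
\int\chi^2(k_h\zeta_h)\,\omega_h\to\frac m2\int_\cN\big(\chi^2gQ_{11}+g^2\chi\,\partial_1\chi\big)=\frac m4\int_\cN\partial_1(\chi^2g^2).
\]
Thus $(k_h\zeta_h-\frac m4g)\,\omega_h\to0$ vaguely. With \eqref{eq:ratio}, $|\ell-\frac m4g\,j|\le C\eta\,\omega$ near $x_0$. The same holds near every point of $\Gamma^\alpha\cap B$, with the same $C$. So it holds on all of $\Gamma^\alpha\cap B$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sched}]
By Lemmas \ref{lem:lcorner} and \ref{lem:lface} and by \eqref{eq:sum}, every sequence $h\to0$ has a subsequence along which $\ell_h(\R^d)\to\frac m8\tr(Q\Sigma)=\beta/2$. So this limit holds as $h\to0$. Since $\Lambda(h)\to\lambda$, Lemma \ref{lem:deriv} gives $\Lambda(h)=\lambda-\beta h/2+o(h)$. The first claim follows from $\lambda_{\rm sc}(h)=\Lambda+\beta h$. By \eqref{eq:virial}, $\frac32\ATC_h=\Lambda+h\,\ell_h(\R^d)=\lambda+o(h)$.
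\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:small} turns the trade-off between size and frequency studied by \citet{May} into an efficient frontier. Multiply all spreads by $\varepsilon$. By Brownian scaling, $\lambda_{\rm tr}(N)$ becomes $\varepsilon^{2/3}\lambda_{\rm tr}(N\varepsilon^{2/3})$. At the frequency $N=\varepsilon^{-(r+1)/3}$, which that paper associates with trades of size $\varepsilon^{r/3}$, the least additional loss is therefore asymptotic to $\frac1{24}\Xi^3\varepsilon^{2r/3}$, for every $r>1$.

The constant has a simple reading. Orders of size $\Delta(x)$ at the boundary point $x$ use up the frequency $\int\Delta^{-1}d\nu$ and lose $\frac1{24}\int J\Delta^2d\nu$. Minimizing the second given the first yields $\Delta\propto J^{-1/3}$, the same rule that \citet{PD} found for the spacing of quantization levels. With one asset $J$ is constant, so orders of fixed size suffice. With several assets, \eqref{eq:J} calls for smaller orders where the marginal penalty is high, and for larger ones where the trade is nearly tangent to the boundary.

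Theorem \ref{thm:sched} shows that spreads and exogenous dates are not additive frictions: any positive spreads halve the first-order cost of the dates. The factor does not depend on the shape of the no-trade region. Each unit of turnover contributes in proportion to the marginal penalty $\partial_\alpha f$, and the total of these contributions is fixed by \eqref{eq:sum}. Transaction costs keep, up to $o(h)$, their continuous-time value of two thirds of $\lambda$ (cf.~\citealp{Rog}). So at first order the whole additional loss is tracking error.

The results have limits. They concern a Brownian target with constant coefficients and a long-run criterion, with each asset traded against cash. The last assumption is used in \eqref{eq:schur}, and direct exchanges between risky assets are not covered. We give no rate for the remainders, and $\Xi$ must in general be computed from the continuous policy. Finally, we have not transferred the expansions to utility maximization, where they would have to be compared with the higher-order terms in the spread.

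\end{document}
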